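\documentclass[3p,12pt,times,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\def\CC{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newproof{pf}{Proof}

\journal{}

\begin{document}
\begin{frontmatter}
\title{Well-conditioned minimal determinantal representations\\ of bivariate polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The roots of two bivariate polynomials can be computed by writing each polynomial as the determinant of a linear pencil and passing to an eigenvalue problem for the operator determinants. With the usual pencils this can square the condition number of a root. We show that the loss is avoidable. Every complex bivariate polynomial of degree $n$ has a complex symmetric $n\times n$ determinantal representation, chosen from that polynomial alone, with the following property. For any two such representations, a simple eigenvalue $\lambda$ that belongs to a simple root has condition number at most that of the root, times $1+|\lambda|$ and a fixed polynomial in the degrees. To first order the representations are also backward stable, with a constant polynomial in $n$. If the polynomial defines a smooth projective curve, a randomized pivoting algorithm turns any minimal representation into a possibly nonsymmetric one with the same bounds. In exact arithmetic the expected number of pivots is polynomial in $n$ and in the logarithms of the initial norm and of the condition number of the curve.
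\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $p$ be a complex bivariate polynomial of degree $n\ge1$. We identify it with its homogenization, a form in $w=(x,y,z)$. A \emph{minimal determinantal representation} of $p$ is a pencil of $n\times n$ matrices such that
\[
M(w)=zA+xB+yC,\qquad \det M(w)=p(w).
\]
By Dixon's theorem \cite{Dixon}, such a pencil exists and can be taken symmetric. Plestenjak \cite{Ples} found a fast construction of a nonsymmetric one for square-free $p$.

His purpose was to solve a system $p_1=p_2=0$ by the method of \cite{PH}. From representations $M_1,M_2$ one forms the operator determinants
\[
\Delta_0=B_1\otimes C_2-C_1\otimes B_2,\quad
\Delta_1=C_1\otimes A_2-A_1\otimes C_2,\quad
\Delta_2=A_1\otimes B_2-B_1\otimes A_2 .
\]
The coordinates of a root are eigenvalues of $\Delta_1-x\Delta_0$ and $\Delta_2-y\Delta_0$. Minimal representations make these pencils as small as possible, but two difficulties with accuracy remain. The first is growth with the degree: in the experiments of \cite{Ples} the computed roots are mostly useless from degree $11$ on. The second is present already in degree $2$. Graf and Townsend \cite[Section 5.1]{GT} showed that the condition number of the eigenvalue can be the square of that of the root. They note that no way of choosing the representations to prevent this is known, and expect that such a choice would be as hard as finding the roots.

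We prove that a good choice always exists, that it can be minimal and symmetric, and that it can be made for each polynomial without knowing the other one.

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Let
\[
\|M\|:=\max_{|w|=1}\|M(w)\|,\qquad m_p(w):=\max\{|p(w')|:\ |w'-w|\le |w|/n\},
\]
and let $d_p(w)$ be the distance from $w$ to the zero set of $p$ in $\CC^3$. The gradient $\nabla p$ is taken in all three variables.

\begin{thm}\label{thm:main}
Every nonzero ternary form $p$ of degree $n\ge 1$ has a complex symmetric $n\times n$ determinantal representation $M$ such that, for all unit vectors $w$,
\begin{enumerate}
\item[(a)] $\|M\|\,\|\adj M(w)\|\lesssim n^{15}\,m_p(w)$,
\item[(b)] $\|M\|\,\|M(w)^{-1}\|\lesssim n^{13}\,d_p(w)^{-2}$ \ if $p(w)\ne0$,
\item[(c)] $\|M\|\,\|\adj M(w)\|\lesssim n^{13}\,\big(m_p(w)\,|\nabla p(w)|\big)^{1/2}$ \ if $p(w)=0$.
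\end{enumerate}
\end{thm}

The curve $p=0$ may be singular, reducible, or nonreduced. Part (a) is backward stability: a perturbation of the pencil of norm $\epsilon\|M\|$ changes $p(w)$, to first order, by $\lesssim n^{16}\epsilon\, m_p(w)$. By (b), such a perturbation keeps the curve within distance $\lesssim n^{13/2}\sqrt\epsilon$ of the original one, whatever its multiplicities. Part (c) removes the squaring. The exponent $1/2$ of the gradient is exactly what this requires, and it cannot be increased (Example~\ref{ex:conic}).

To state the consequence for roots, measure polynomials by the sum of the moduli of their coefficients, by the maximum on the unit sphere, or by the Bombieri--Weyl norm. Let $e_p(w)$ be the largest value of $|f(w)|$ over forms $f$ of degree $n$ whose norm is at most that of $p$. At a simple root $w=(x,y,1)$ with Jacobian $J=\partial(p_1,p_2)/\partial(x,y)$, the condition number for normwise relative perturbations of $p_1$ and $p_2$ is
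\[
\kappa_{\rm root}=\max\{|J^{-1}(a_1,a_2)^T|:\ |a_i|\le e_{p_i}(w)\}.
\]
Let $\kappa_{\rm eig}$ be the condition number of a simple eigenvalue of $\Delta_k-\lambda\Delta_0$, where perturbations of both matrices are measured relative to $\|M_1\|\|M_2\|$. As $\|\Delta_k\|\le2\|M_1\|\|M_2\|$, this covers the errors made in forming the matrices and those of a backward stable eigensolver.

\begin{thm}\label{thm:roots}
Let $p_1,p_2$ have degrees $n_1,n_2$ and minimal representations $M_1,M_2$ that satisfy (c). If $(x,y)$ is a simple root of $p_1=p_2=0$ and $x$ is a simple eigenvalue of $\Delta_1-\lambda\Delta_0$, then
\[
\kappa_{\rm eig}\lesssim (n_1n_2)^{13}\,(1+|x|)\,\kappa_{\rm root}.
\]
The same holds for $y$ and $\Delta_2$.
\end{thm}

For smooth curves, representations with these bounds can be reached from the one in \cite{Ples} by rank-one transformations, which we call pivots.

\begin{thm}\label{thm:alg}
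Let $p$ define a smooth projective curve of degree $n\ge2$, and let $\max_{|w|=1}|p(w)|=1$. Let $M_{\rm in}$ be any minimal representation of $p$, and put
\[
\mu:=\max\{|\nabla p(w)|^{-1}:\ |w|=1,\ p(w)=0\},\qquad
\Lambda:=n^2\log(n\|M_{\rm in}\|)+\log(2+\mu).
\]
After an expected number of ${\cal O}(n^2\Lambda^2)$ pivots, Algorithm~\ref{alg:pivot} returns a minimal representation, not necessarily symmetric, that satisfies (a)--(c). The preparation and each pivot take $n^{{\cal O}(1)}$ exact operations, where the operations are arithmetic, comparisons, and computing the roots of univariate polynomials of degree $n^{{\cal O}(1)}$.
\end{thm}

Section~\ref{sec:over} describes earlier work. Section~\ref{sec:pre} reduces (a)--(c) to an estimate at ${\cal O}(n^2)$ points of the curve, and Section~\ref{sec:radii} contains the geometric inequality on which both constructions rest. We prove Theorem~\ref{thm:main} in Section~\ref{sec:sym}, Theorem~\ref{thm:alg} in Section~\ref{sec:alg}, and Theorem~\ref{thm:roots} in Section~\ref{sec:roots}, which also has examples.

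\section{Overview of related results}\label{sec:over}

Minimal representations of a smooth curve of genus $g$ correspond to line bundles of degree $g-1$ without sections. The symmetric ones correspond to theta characteristics without sections \cite{Beauville,Vin89}. Formulas in terms of theta functions are given in \cite{BV,HV} and are used numerically in \cite{PSV}. Our symmetric pencil is one of these classical ones; what is new is the choice of the characteristic and the estimates. Kerner and Vinnikov \cite{KV} study representations of singular curves that come from the normalization. At a node the adjugate of such a representation vanishes, and (c) is a uniform version of this property.

Rootfinding has so far used the representations of \cite{BDDHP,BP,Ples,PH}, which were designed for small size and fast construction. The pencil in \cite{Ples} has, in its working coordinates, a minor of order $n-1$ equal to $1$. It therefore violates (c) at any finite singular point. The squaring of condition numbers was found for resultant methods by Noferini and Townsend \cite{NT}, and for operator determinants and several other methods in \cite{GT}. Graf and Townsend \cite{GT2} have since proposed a contour method for multiparameter problems.

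Norm bounds are known for special classes, such as the definite representations of real zero polynomials \cite{HV} and the larger contractive representations of stable polynomials \cite{GKVW}. A norm bound alone does not control the adjugate well, since $\|\adj M(w)\|\le\|M(w)\|^{n-1}$ turns any constant loss into an exponential one. In one variable, first-order backward errors of companion matrices were analyzed by Edelman and Murakami \cite{EM}.

\section{Preliminary transformations and test points}\label{sec:pre}

Unless stated otherwise, in Sections~\ref{sec:pre}--\ref{sec:alg} the curve $X=\{p=0\}\subset\PP^2$ is smooth and $n\ge2$. Properties (a)--(c) are invariant under scaling and under unitary changes of $w$. We may therefore assume that
\[
\max_{|w|=1}|p(w)|=p(0,1,0)=1 .
\]
Write $\zeta=(x,z)$ and $w=(\zeta,y)$. For a unit vector $\zeta$, the polynomial $s\mapsto p(s\zeta,1)$ equals $1$ at $s=0$ and is bounded by $(1+1/n)^{n/2}\le\sqrt e$ for $|s|\le n^{-1/2}$. By the Schwarz lemma it has no zero with $|s|<(en)^{-1/2}$. Hence
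\begin{equation}\label{eq:cone}
|w|\le 2\sqrt n\,|\zeta|\qquad\text{whenever }p(w)=0 .
\end{equation}

The projection $\pi:X\to\PP^1$, $w\mapsto\zeta$, has degree $n$. Its set ${\cal B}$ of branch values has at most $n(n-1)$ elements. On $\PP^1$ we use the chordal distance $\chi(\zeta,\zeta')=|\det(\zeta,\zeta')|/(|\zeta||\zeta'|)$, for which a disc of radius $s$ has normalized area $s^2$. By comparing areas we find a point $b$ with $\chi(b,{\cal B})\ge1/n$. Let $Q_1,\ldots,Q_n$ be the points of $X$ over $b$.

For a unit zero $w=(\zeta,y)$ of $p$ we define
\begin{equation}\label{eq:omega}
r(\zeta):=\min\Big\{\frac1n,\ \chi(\zeta,{\cal B})\Big\},\qquad
\omega(w):=\min\Big\{\frac{|p_y(w)|}{r(\zeta)},\ n^2\big(m_p(w)|\nabla p(w)|\big)^{1/2}\Big\}.
\end{equation}
The first entry is $+\infty$ when $r=0$. At a point of ramification index $k$, the function $r$ vanishes to order $k$ and $p_y$ to order $k-1$, so $\omega$ is positive and continuous. Cauchy's estimate $|\nabla p|\le n\,m_p$ shows that $\omega\ge|p_y|$. We extend $\omega$ by $\omega(\lambda w)=|\lambda|^{n-1}\omega(w)$, so that $\|\adj M\|/\omega$ is a function on $X$.

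Forms $f$ of degree $n-1$ make up a space of dimension $N=n(n+1)/2\le n^2$. The functionals $f\mapsto f(w)/\omega(w)$, with $w$ a unit zero of $p$, form a compact set that spans the dual space. We fix a set $\Sigma\subset X$ of $N$ \emph{test points} such that every functional in this set is a combination of those at $\Sigma$ with coefficients of modulus at most $2$. By Cramer's rule, $N$ functionals whose determinant has maximal modulus will do. For every $n\times n$ pencil $M$ we then have
\begin{equation}\label{eq:norming}
\max_X\frac{\|\adj M\|}{\omega}\le 2\sum_{P\in\Sigma}\frac{\|\adj M(P)\|}{\omega(P)} .
\end{equation}

The set ${\cal B}\cup\pi(\Sigma)\cup\{b\}$ has fewer than $4n^2$ elements. After a unitary change of $\zeta$, its distance from the point $z=0$ is at least $1/(2n)$. From now on, polynomials and $\omega$ are evaluated at a finite point $P\in X$ on the representative $(x_P,y_P,1)$. The test points and ramification points satisfy $|x|\le2n$, and $b=(x_0,1)$ with $|x_0|\le 2n$.

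We look for pencils of the form $M=yI-T(\zeta)$ with $T$ linear, and write $T(x)$ for $T(x,1)$. If $T(x_0)=\diag(y_{Q_1},\ldots,y_{Q_n})$, then
\begin{equation}\label{eq:base}
\adj M(Q_j)=p_y(Q_j)\,e_je_j^T,\qquad\text{and so}\qquad \|\adj M(Q_j)\|\le\omega(Q_j).
\end{equation}

\begin{lem}\label{lem:test}
Let $M=yI-T(\zeta)$ be a minimal representation of $p$ such that
\begin{equation}\label{eq:test}
\sum_{P\in\Sigma}\frac{\|\adj M(P)\|}{\omega(P)}\le 10^4n^4 .
\end{equation}
Then $\|M\|\lesssim n^{13/2}$, and $M$ satisfies (a)--(c).
\end{lem}

\begin{pf}
By \eqref{eq:norming}, $\|\adj M\|\lesssim n^4\omega$ on $X$. If $r(\zeta)>0$, then $T(\zeta)$ has simple eigenvalues $y_1,\ldots,y_n$. Its spectral projectors are $\Pi_k=\adj M(\zeta,y_k)/p_y(\zeta,y_k)$, so $\sum_k\|\Pi_k\|\lesssim n^5/r(\zeta)$.

Let $\zeta'$ be uniformly distributed in a ball in $\CC^2$ of radius $\delta\le1$ and with center $\zeta$, where $|\zeta|\le1$. For a unit vector $\beta$ we have $\chi(\zeta',\beta)\ge|\det(\zeta',\beta)|/2$, and the random number $\det(\zeta',\beta)$ has density $\lesssim\delta^{-2}$. Thus $\chi(\zeta',{\cal B})<s$ has probability $\lesssim n^2s^2/\delta^2$. Integration gives $\EE[1/r(\zeta')]\lesssim n/\delta$, whence
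\begin{equation}\label{eq:mean}
\EE\sum_k\|\Pi_k(\zeta')\|\lesssim n^6/\delta .
\end{equation}
We combine \eqref{eq:mean} three times with the mean value property of holomorphic functions of $\zeta'$.

First take $\delta=1$. Since $T=\sum_ky_k\Pi_k$ and $|y_k|\le4\sqrt n$ by \eqref{eq:cone}, we get $\|M\|\lesssim n^{13/2}$. Together with the second entry in \eqref{eq:omega}, this gives (c).

Next let $w=(\zeta,y)$ be a unit vector with $p(w)\neq0$, and take $\delta=d_p(w)/2$. We have $M(\zeta',y)^{-1}=\sum_k\Pi_k/(y-y_k)$ with $|y-y_k|\ge\delta$. Hence $\|M(w)^{-1}\|\lesssim n^6d_p(w)^{-2}$, which gives (b).

Finally, for any unit vector $w$ take $\delta=1/(2n)$ and use
\[
\adj M(\zeta',y)=\sum_k\frac{p(\zeta',y)}{y-y_k}\,\Pi_k .
\]
We have $|p(\zeta',y')|\le m_p(w)$ for $|y'-y|\le\delta$. Each quotient is therefore at most $2m_p(w)/\delta$ in modulus. This is immediate if $|y-y_k|\ge\delta/2$, and otherwise it follows from the maximum principle on $|y'-y|\le\delta$. So $\|\adj M(w)\|\lesssim n^8m_p(w)$, which gives (a). \qed
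\end{pf}

\section{A lower bound for conformal radii}\label{sec:radii}

The differential $dt:=dx/p_y=-dy/p_x$ is holomorphic and nonzero on the affine part of $X$. We use $t$ as the local coordinate at every finite point. All domains below are smoothly bounded. If the Green function of a domain ${\cal U}$ with pole $P$ is $-\log|t-t_P|+\log\rho+o(1)$ near $P$, we call $\rho=\rho({\cal U},P)$ its \emph{conformal radius}. The radius with respect to another metric is obtained by multiplying $\rho$ by the ratio of that metric to $|dt|$ at $P$.

Let $Y$ be $X$ or a domain in $X$, and let $P\ne Q$ be finite points of $Y$. Let $h$ be harmonic on $Y\setminus\{P,Q\}$ and zero on $\partial Y$, with
\[
h=-\log|t-t_P|+\alpha+o(1)\ \text{ at }P,\qquad h=\log|t-t_Q|-\beta+o(1)\ \text{ at }Q .
\]
We put $F_Y(P,Q):=e^{(\alpha+\beta)/2}$. This is symmetric in $P$ and $Q$. For $Y=X$ it does not depend on the additive constant in $h$. The next lemma is Lavrentiev's inequality for nonoverlapping domains, proved by the Dirichlet principle as in \cite{Nehari}.

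\begin{lem}\label{lem:lav}
If ${\cal U}\ni P$ and ${\cal V}\ni Q$ are disjoint and relatively compact domains in $Y$, then $F_Y(P,Q)^2\ge\rho({\cal U},P)\,\rho({\cal V},Q)$.
\end{lem}

\begin{pf}
Let $G_1,G_2$ be the two Green functions, extended by zero. The function $\psi=h-G_1+G_2$ is Lipschitz on $Y$, zero on $\partial Y$, and harmonic in ${\cal U}$ and ${\cal V}$. Green's formula gives $\int\nabla G_i\cdot\nabla\psi=0$, and then
\[
0\le\int|\nabla\psi|^2=\int\nabla h\cdot\nabla\psi=2\pi\big(\psi(P)-\psi(Q)\big)
=2\pi\log\frac{e^{\alpha+\beta}}{\rho({\cal U},P)\rho({\cal V},Q)} .
\]
This is the claim. \qed
\end{pf}

Let $\Omega:=\{P\in X:\ |x_P|<16n\}$. It is the complement of $n$ disjoint discs in $X$, so it is connected.

\begin{lem}\label{lem:geom}
Let $Y=X$ or $Y=\Omega$. For every $P\in\Sigma$ with $x_P\ne x_0$ and every $j$,
\[
F_Y(P,Q_j)^2\ge\frac{|x_P-x_0|^2}{136\,n\,\omega(P)\,|p_y(Q_j)|}.
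\]
\end{lem}

\begin{pf}
Put $\chi=\chi(\pi(P),b)$ and $\eta=\chi/(4n)$. We construct domains ${\cal U}\ni P$ and ${\cal V}\ni Q_j$ that project into the chordal discs of radius $\eta$ about $\pi(P)$ and $b$. Such domains are disjoint and lie in $|x|\le4n$. We shall have
\begin{equation}\label{eq:two}
\rho({\cal U},P)\ge\frac{(1+|x_P|^2)\,\chi}{34\,\omega(P)},\qquad
\rho({\cal V},Q_j)\ge\frac{(1+|x_0|^2)\,\chi}{4n\,|p_y(Q_j)|}.
\end{equation}
As $(1+|x_P|^2)(1+|x_0|^2)\chi^2=|x_P-x_0|^2$, the claim then follows from Lemma~\ref{lem:lav}.

A chordal disc of radius $\eta$ has conformal radius at least $\eta$ at its center, in the metric $|dx|/(1+|x|^2)$. The disc about $b$ contains no branch value, so we take for ${\cal V}$ its lift through $Q_j$. If the minimum in \eqref{eq:omega} is attained by the first entry, we take for ${\cal U}$ the lift of the disc of radius $\chi\, r(\pi(P))/4\le\eta$, and \eqref{eq:two} holds.

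Suppose that the minimum is attained by the second entry. For a representative $w$ of $P$, consider the metric at $P$ given by
\[
\nu_w=\frac{|z\,dx-x\,dz|}{|\zeta|^2\,|p_y(w)|},
\]
extended by continuity to ramification points. For $z=1$ it equals $|dt|/(1+|x|^2)$. The metric $\omega(w)\nu_w$ does not depend on the representative, and we need a radius of at least $\chi/34$ in this metric.

Take $|w|=1$. Complete $w$ to an orthonormal basis $w,w_1,w_2$ with $\nabla p(w)^Tw_1=0$. In the affine coordinates $(s,\sigma)$ centered at $P$ we can write
\[
p(w+sw_1+\sigma w_2)=s^2\,l(s)+\sigma\,k(s,\sigma),\qquad |k(0,0)|=|\nabla p(w)| .
\]
Here $s$ is a local coordinate on $X$ at $P$. The cross product $w\times w_1$ is a unit vector parallel to $\nabla p(w)$. Its second component shows that $|z\,dx-x\,dz|=|p_y|\,|ds|/|\nabla p|$ at $P$. Thus $\nu_w\ge|ds|/|\nabla p(w)|$.

Let $m=m_p(w)$ and $\delta=1/(2n)$. For $|s|,|\sigma|\le\delta$ we have $|p|\le m$, and hence $|l|\le m/\delta^2$ and $|k|\le2m/\delta$. On $X$ consider the function
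\[
\varphi:=k/s^2=-l/\sigma .
\]
Its only pole in this chart is a double pole at $P$, whose leading coefficient has modulus $|\nabla p(w)|$. Let $\delta'=\chi/(12n^{3/2})\le\delta$. On the part of $X$ in the boundary of the bidisc $|s|,|\sigma|\le\delta'$, one of the two expressions gives $|\varphi|\le\lambda_0:=2m/(\delta\delta'^2)$.

Choose a regular value $\lambda\in(\lambda_0,2\lambda_0)$ of $|\varphi|$, and let ${\cal U}$ be the component of $\{|\varphi|>\lambda\}$ that contains $P$. It lies in the small bidisc. By \eqref{eq:cone}, its projection is within chordal distance $2\sqrt{2n}\,\delta'<\eta$ of $\pi(P)$. Its Green function is $\frac12\log|\varphi/\lambda|$, so its radius in the metric $|ds|$ is
\[
\Big(\frac{|\nabla p(w)|}{\lambda}\Big)^{1/2}\ge\delta'\Big(\frac{|\nabla p(w)|}{8nm}\Big)^{1/2}\ge\frac{\chi}{34n^2}\Big(\frac{|\nabla p(w)|}{m}\Big)^{1/2}.
\]
Multiplication by $\omega(w)/|\nabla p(w)|=n^2(m/|\nabla p(w)|)^{1/2}$ gives $\chi/34$, as required. \qed
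\end{pf}

The double pole of $\varphi$ is the source of the square root in (c).

\section{Symmetric determinantal representations}\label{sec:sym}

We choose a theta characteristic at random, with probability proportional to the squared modulus of its theta constant, and show that \eqref{eq:test} holds on average.

Let $g$ be the genus of $X$ and $\tau=\tau_1+i\tau_2$ a normalized period matrix. For $\varepsilon=(\varepsilon',\varepsilon'')\in\{0,\frac12\}^{2g}$ and $\xi=\xi_1+i\xi_2\in\CC^g$, put
\begin{align*}
\theta[\varepsilon](\xi)&=\sum_{k\in\ZZ^g+\varepsilon'}\exp\big(\pi i\,k^T\tau k+2\pi i\,k^T(\xi+\varepsilon'')\big),\\
\Theta(\xi)&=\exp(-2\pi\,\xi_2^T\tau_2^{-1}\xi_2)\sum_\varepsilon|\theta[\varepsilon](\xi)|^2 .
\end{align*}
For $g=0$ there is one characteristic and $\theta=1$. The computation in the next proof is the sum over spin structures known from bosonization \cite{ABMNV}.

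\begin{lem}\label{lem:theta}
We have $\Theta(0)>0$, and $\Theta(\xi)\le\Theta(0)$ for all $\xi\in\CC^g$.
\end{lem}

\begin{pf}
Expand $|\theta[\varepsilon]|^2$ as a double series in $k,k'$. Summation over $\varepsilon''$ leaves only the terms with $k-k'\in2\ZZ^g$. Write $k=j/2+l$ and $k'=j/2-l$, and sum over $\varepsilon'$. With $c=2\tau_2^{-1}\xi_2$ we get
\[
\Theta(\xi)=2^g\sum_{j,l\in\ZZ^g}\exp\Big(-\frac\pi2(j+c)^T\tau_2(j+c)+2\pi i\,j^T\tau_1l-2\pi\,l^T\tau_2l+4\pi i\,l^T\xi_1\Big).
\]
Poisson summation in $j$ turns this into
\[
\frac{2^g}{\sqrt{\det(\tau_2/2)}}\sum_{j,l\in\ZZ^g}
e^{-2\pi\,l^T\tau_2l-2\pi(j-\tau_1l)^T\tau_2^{-1}(j-\tau_1l)}\;
e^{4\pi i\,l^T\xi_1+2\pi i\,c^T(j-\tau_1l)} .
\]
The first exponential is positive and independent of $\xi$. The second has modulus one and equals one at $\xi=0$. \qed
\end{pf}

We use the following classical facts \cite[Chapter II]{Fay}. Let $\xi=\xi(P,Q)$ be the integral from $Q$ to $P$ of the vector of normalized holomorphic differentials, and let ${\cal E}(P,Q)$ be the prime form. The prime form vanishes only for $P=Q$, where it behaves like $t_P-t_Q$ in the coordinate $t$. The quantity $|{\cal E}(P,Q)|\exp(-\pi\xi_2^T\tau_2^{-1}\xi_2)$ is independent of the path of integration. If $\theta[\varepsilon](0)\ne0$, the \emph{Szeg\H o kernel}
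\[
S_\varepsilon(P,Q)=\frac{\theta[\varepsilon](\xi(P,Q))}{\theta[\varepsilon](0)\,{\cal E}(P,Q)}
\]
is, in each variable, a meromorphic section of a square root of the canonical bundle. Its only pole is on the diagonal, with principal part $\sqrt{dt_P}\sqrt{dt_Q}/(t_P-t_Q)$ in any local coordinate.

Let $f(P,Q)$ be the path-independent quantity above. The function $W\mapsto\log(f(W,Q)/f(W,P))$ is harmonic off $P$ and $Q$, because the terms quadratic in $\xi_2(W,\cdot)$ cancel. It is the function $h$ of Section~\ref{sec:radii}, with $\alpha=\beta=\log f(P,Q)$. Hence $f=F_X$.

Now choose $\varepsilon$ with probability $|\theta[\varepsilon](0)|^2/\Theta(0)$. The theta constants cancel in the mean square of the Szeg\H o kernel. In the coordinate $t$, Lemma~\ref{lem:theta} gives
\begin{equation}\label{eq:szego}
\EE\,|S_\varepsilon(P,Q)|^2\le\frac{\Theta(\xi(P,Q))}{\Theta(0)\,F_X(P,Q)^2}\le\frac1{F_X(P,Q)^2}.
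\end{equation}

The next lemma is a form of the classical construction \cite{BV,HV}. We prove it because we need the normalization.

\begin{lem}\label{lem:pencil}
If $\theta[\varepsilon](0)\ne0$, there is a symmetric minimal representation $M_\varepsilon=yI-T$ of $p$ with $T(x_0)=\diag(y_{Q_j})$ such that, at every finite $P\in X$ with $x_P\ne x_0$,
\[
\|\adj M_\varepsilon(P)\|=\sum_{j=1}^n\frac{|x_P-x_0|^2\,|S_\varepsilon(P,Q_j)|^2}{|p_y(Q_j)|}.
\]
\end{lem}

\begin{pf}
Let $s_j=S_\varepsilon(\cdot,Q_j)/\sqrt{dx(Q_j)}$. The product $s_is_j$ is a meromorphic differential on $X$. Its trace under $\pi$ is holomorphic away from $x_0$. At $x_0$ it has a pole of order at most two, and the coefficient of $(x-x_0)^{-2}dx$ is $\delta_{ij}$. For the trace of $y\,s_is_j$ this coefficient is $\delta_{ij}y_{Q_j}$, and there may also be a simple pole at infinity. Therefore
\[
\pi_*(s_is_j)=\frac{\delta_{ij}\,dx}{(x-x_0)^2},\qquad \pi_*(y\,s_is_j)=\frac{T_{ij}(x)\,dx}{(x-x_0)^2},
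\]
where $T_{ij}=T_{ji}$ is a polynomial of degree at most one and $T_{ij}(x_0)=\delta_{ij}y_{Q_j}$.

Let $P_1,\ldots,P_n$ be the points over a general $x$, and put $V_{jk}=(x-x_0)s_j(P_k)/\sqrt{dx}$. The two identities say that $VV^T=I$ and $T(x)=V\diag(y_{P_k})V^T$. Since $p$ is monic in $y$, it follows that $\det(yI-T)=p$. Moreover, $\adj M_\varepsilon(P_k)=p_y(P_k)\,(Ve_k)(Ve_k)^T$, whose norm is $|p_y(P_k)|\sum_j|V_{jk}|^2$. Substituting $dx=p_y\,dt$ at $P_k$ and $Q_j$ gives the formula at general points, and continuity gives it at the others. \qed
\end{pf}

\noindent{\sc Proof of Theorem~\ref{thm:main}.}
For $n=1$ take $M=p$. Let $n\ge2$, and suppose first that $X$ is smooth. Lemma~\ref{lem:pencil}, \eqref{eq:szego}, and Lemma~\ref{lem:geom} give
\[
\EE\,\|\adj M_\varepsilon(P)\|\le136\,n^2\,\omega(P)
\]
at every test point with $x_P\ne x_0$. By \eqref{eq:base} this also holds at the remaining test points. As $N\le n^2$, some $M_\varepsilon$ satisfies \eqref{eq:test}, and Lemma~\ref{lem:test} applies.

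An arbitrary $p\ne0$ is a limit of forms $p_k$ with smooth curves. In the original coordinates their representations satisfy $\|M_k\|\lesssim n^{13/2}\max_{|w|=1}|p_k(w)|^{1/n}$. A subsequence therefore converges to a symmetric representation $M$ of $p$. Properties (a) and (b) pass to the limit, because $m_p(w)$ is continuous in $(p,w)$ and $\liminf d_{p_k}(w)\ge d_p(w)$. So does (c), because by Hurwitz's theorem every unit zero of $p$ is a limit of unit zeros of $p_k$. \qed

\section{A pivoting algorithm for smooth curves}\label{sec:alg}

The algorithm needs no periods or theta functions. It repeats one operation, an elementary transformation in the sense of Vinnikov \cite{Vin90}.

Let $M=yI-T(x)$ be a minimal representation of $p$, and let $P,Q$ be finite points of $X$ with $x_P\ne x_Q$. Since $X$ is smooth, the nonzero vectors with $M(P)u=0$ and $v^TM(Q)=0$ are unique up to scale. Suppose that $v^Tu\ne0$, and put
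\[
E=\frac{uv^T}{v^Tu},\qquad R(x)=I-E+\frac{x-x_Q}{x-x_P}\,E .
\]
The \emph{pivot} $(P,Q)$ replaces $T$ by
\[
R^{-1}TR=ETE+(I-E)T(I-E)+\frac{x-x_Q}{x-x_P}(I-E)TE+\frac{x-x_P}{x-x_Q}\,ET(I-E).
\]
We have $(I-E)T(x_P)E=0$ and $ET(x_Q)(I-E)=0$. The result is thus again a linear pencil, and it again represents $p$.

\begin{alg}\label{alg:pivot}\rm
The input is $p$ and $M_{\rm in}$ as in Theorem~\ref{thm:alg}.
\begin{enumerate}
\item Choose the coordinates, $x_0$, and $\Sigma$ as in Section~\ref{sec:pre}. Set $M=M_{\rm in}(0,1,0)^{-1}M_{\rm in}=yI-T$.
\item Apply a constant similarity so that $T(x_0)=\diag(y_{Q_1},\ldots,y_{Q_n})$.
\item Compute $H_{ij}=\max\{|(\adj M(P))_{ij}|/\omega(P):\ P\in\Sigma,\ x_P\ne x_0\}$. Put $\gamma=10^4n$.
\item Search for a cycle $j_1,\ldots,j_\ell,j_{\ell+1}=j_1$, with $1\le\ell\le n$, such that $\prod_kH_{j_kj_{k+1}}>\gamma^\ell$.
\item If there is none, find $d_1,\ldots,d_n>0$ with $H_{ij}d_j/d_i\le\gamma$ for all $i,j$, and return $\diag(d_i)^{-1}M\diag(d_i)$.
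\item Otherwise let $P_k$ attain the maximum in $H_{j_kj_{k+1}}$, and form the cyclic sequence
\[
(W_1,\ldots,W_{2\ell})=(Q_{j_1},P_1,Q_{j_2},P_2,\ldots,Q_{j_\ell},P_\ell).
\]
Choose $i\in\{1,\ldots,2\ell\}$ uniformly at random, apply the pivot $(W_{i+1},W_i)$, and go to step 2.
\end{enumerate}
\end{alg}

Steps 4 and 5 are the Bellman--Ford algorithm for the edge lengths $\log(\gamma/H_{ij})$, which returns either a negative cycle or feasible potentials $\log d_i$. All pivots in step 6 are defined. Indeed, the null vectors at $Q_j$ are $e_j$, and the $(j_k,j_{k+1})$ entry of the rank-one matrix $\adj M(P_k)$ is nonzero. The output has $\|\adj M(P)\|\le n\gamma\,\omega(P)$ on $\Sigma$, so it satisfies (a)--(c) by Lemma~\ref{lem:test}.

In step 1, the set $\Sigma$ is a $2$-approximate barycentric spanner. The exchange procedure of Awerbuch and Kleinberg \cite{AK}, which works unchanged over $\CC$, finds it with ${\cal O}(N^2\log N)$ maximizations over $X$ of functions $|f|/\omega$ with $\deg f=n-1$. Each maximization, and each choice of a point in Section~\ref{sec:pre}, is described by a first-order formula over the reals. The formula has a bounded number of variables and $n^{{\cal O}(1)}$ polynomials of degree $n^{{\cal O}(1)}$. Quantifier elimination and sampling \cite{BPR} solve such a problem in $n^{{\cal O}(1)}$ operations.

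It remains to count the pivots. We construct a potential that is bounded above and increases on average. It is used only in the analysis.

\subsection*{The potential}

Let $M_0$ be the pencil after step 1. Holomorphic line bundles on an open Riemann surface are trivial. On the affine part of $X$ we can therefore write $\adj M_0=uv^T$, with holomorphic and nowhere zero vectors $u,v$. Put
\[
K(Q,P):=\frac{v(Q)^Tu(P)}{x_Q-x_P}=\frac{v(Q)^TT'u(P)}{y_Q-y_P},\qquad T'=\frac{dT}{dx}.
\]
The two expressions agree because $v(Q)^T(M_0(Q)-M_0(P))u(P)=0$. They show that $K$ is holomorphic off the diagonal. Since $v^Tu=\tr\adj M_0=p_y$, it has a simple pole on the diagonal, with principal part $1/(t_Q-t_P)$.

A constant similarity does not change $K$. The pivot $(P_1,Q_1)$ replaces $u$ by $R^{-1}u$ and $v^T$ by $v^TR$, away from the fibers of $P_1$ and $Q_1$. From
\[
R(x')R(x)^{-1}=I+\frac{(x_{Q_1}-x_{P_1})(x'-x)}{(x'-x_{P_1})(x-x_{Q_1})}\,E
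\]
we see that the new kernel is the Schur complement
\begin{equation}\label{eq:schur}
K(Q,P)-K(Q,P_1)\,K(Q_1,P)/K(Q_1,P_1).
\end{equation}

Let $G$ be the Green function of $\Omega$ and $\rho(P)=\rho(\Omega,P)$, so that
\[
F_\Omega(P,Q)=\sqrt{\rho(P)\rho(Q)}\;e^{-G(P,Q)} .
\]
Let $a$ be the harmonic function on $\Omega$ with $e^{2a}=|v|/|u|$ on $\partial\Omega$. For points $P_1,Q_1,\ldots,P_s,Q_s$ of $\Omega$ we define
\begin{align*}
Z:={}&\big|\det[K(Q_i,P_j)]\big|\ \prod_i e^{a(P_i)-a(Q_i)}\sqrt{\rho(P_i)\rho(Q_i)}\\
&\times\exp\Big(\sum_{i<j}\big(G(P_i,P_j)+G(Q_i,Q_j)\big)-\sum_{i,j}G(P_i,Q_j)\Big).
\end{align*}
This expression is modeled on Fay's determinant identity \cite{Fay}. The determinant vanishes where $P_i=P_j$ or $Q_i=Q_j$, and has at most simple poles where $P_i=Q_j$. These factors cancel the singularities of the Green functions, so $Z$ is continuous on $\Omega^{2s}$.

When $Q_s\to P_s$, we have $|K(Q_s,P_s)|F_\Omega(P_s,Q_s)\to1$, and the other factors that involve these two points cancel. The pair then drops out of $Z$. Hence $Z=Z(D)$ depends only on the divisor $D=\sum_i(P_i-Q_i)$, and $Z(0)=1$.

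\begin{lem}\label{lem:gain}
Let $D$ be the sum of the divisors $P-Q$ over the pivots $(P,Q)$ applied so far. Then $Z(D)>0$, and in step 6
\[
\frac1{2\ell}\sum_{i=1}^{2\ell}\log\frac{Z(D+W_{i+1}-W_i)}{Z(D)}\ge2 .
\]
\end{lem}

\begin{pf}
Let $M$ be the current pencil. We claim that
\begin{equation}\label{eq:cycle}
\prod_{i}Z(D+W_{i+1}-W_i)=Z(D)^{2\ell}\;\Big|\tr\prod_i\adj M(W_i)\Big|\ \prod_i\frac{F_\Omega(W_i,W_{i+1})}{|x_{W_i}-x_{W_{i+1}}|}.
\end{equation}
Consider first any admissible sequence of pivots and any points $W_i$ in $\Omega$ such that all the $x$-coordinates involved are distinct. By \eqref{eq:schur}, the current kernel $K_D(Q,P)$ is the determinant of $[K(Q_i,P_j)]$ bordered by $Q$ and $P$, divided by the unbordered one. Thus
\[
Z(D+P-Q)=Z(D)\,|K_D(Q,P)|\,F_\Omega(P,Q)\,e^{a_D(P)-a_D(Q)},
\]
where $a_D=a+\sum_i(G(\cdot,P_i)-G(\cdot,Q_i))$. The terms $a_D$ cancel around the cycle, and the numerators of $K_D$ multiply to the trace. This gives \eqref{eq:cycle}. Admissibility of a pivot is an open condition, and its result depends continuously on the pencil and on the two points. So \eqref{eq:cycle} extends by continuity to the sequences that occur in the algorithm.

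By \eqref{eq:base}, the trace has modulus $\prod_k|p_y(Q_{j_k})|\,\omega(P_k)H_{j_kj_{k+1}}$. Each point of the cyclic sequence belongs to two consecutive pairs. Lemma~\ref{lem:geom} therefore bounds the last product in \eqref{eq:cycle} from below by $\prod_k(136\,n\,\omega(P_k)|p_y(Q_{j_k})|)^{-1}$. Hence the right-hand side is at least $Z(D)^{2\ell}(10^4/136)^\ell\ge Z(D)^{2\ell}e^{4\ell}$. Positivity follows by induction, and so does the inequality. \qed
\end{pf}

\begin{lem}\label{lem:upper}
If $D=\sum_{i=1}^s(P_i'-Q_i')$ with $s\ge1$, and all these points satisfy $|x|<4n$, then $\log Z(D)\lesssim s(\Lambda+\log s)$.
\end{lem}

\begin{pf}
By continuity we may assume that the points are distinct. Since $\det M_{\rm in}(0,1,0)=1$, we have $\|M_0\|\le\|M_{\rm in}\|^n$. By \eqref{eq:cone}, $|(x,y,1)|\lesssim n^{3/2}$ on $\Omega$. Thus $\Gamma:=\max_{\partial\Omega}\|\adj M_0\|$ satisfies $\log\Gamma\lesssim\Lambda$. By the choice of $a$ and the maximum principle,
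\begin{equation}\label{eq:uv}
|u|e^a\le\sqrt\Gamma,\qquad |v|e^{-a}\le\sqrt\Gamma\qquad\text{on }\overline\Omega .
\end{equation}

For a bounded holomorphic $f$ on $\Omega$, the maximum principle applied to $\log|f-f(P)|+G(\cdot,P)$ gives $|df/dt|\,\rho\le2\sup|f|$. Taking $f=x$ and $f=y$, we get $|(p_x,p_y)|\,\rho\lesssim n^{3/2}$. At a zero $w=(x,y,1)$, Euler's identity gives
\begin{equation}\label{eq:euler}
|\nabla p(w)|\le|w|\,|(p_x,p_y)| .
\end{equation}
Hence $|(p_x,p_y)|\ge|w|^{n-2}/\mu\ge1/\mu$, and $\rho\lesssim n^{3/2}\mu$.

Now omit the factors $\sqrt\rho$ from $Z$. The logarithm of what remains is subharmonic in each point separately. We can thus move $Q_1',\ldots,Q_s'$ to $\partial\Omega$, one after another, without decreasing it. All Green functions that involve these points become zero, and we are left with
\begin{equation}\label{eq:left}
\big|\det[K(Q_i',P_j')\,e^{a(P_j')-a(Q_i')}]\big|\ \exp\sum_{i<j}G(P_i',P_j').
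\end{equation}

Let $G'$ be the Green function of $\Omega'=\{P\in X:\ |x_P|<16n(1-\frac1{2s})\}$. The function $G(\cdot,P_j')$ is at most the pullback of the Green function of the disc $|x|<16n$ with pole $x_{P_j'}$. It is therefore ${\cal O}(1/s)$ on $\partial\Omega'$, and so $G(\cdot,P_j')\le G'(\cdot,P_j')+{\cal O}(1/s)$ on $\Omega'$. Replacing $G$ by $G'$ in \eqref{eq:left} costs a factor $e^{{\cal O}(s)}$.

We now move $P_1',\ldots,P_s'$ to $\partial\Omega'$ in the same way, and the exponential disappears. The $x$-coordinates of $P_j'$ and $Q_i'$ differ by at least $8n/s$. By \eqref{eq:uv}, every entry of the matrix is at most $s\Gamma$ in modulus, so its determinant is at most $(s^2\Gamma)^s$. Altogether $Z(D)^{1/s}\lesssim n^{3/2}\mu\,s^2\,\Gamma$. \qed
\end{pf}

\noindent{\sc Proof of Theorem~\ref{thm:alg}.}
Only the number of pivots is left. Let $D(P)$ be the multiplicity of $P$ in $D$, and put
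\[
\Phi(D):=\log Z(D)-\tfrac12\sum_PD(P)^2 .
\]
The pivot $(P,Q)$ increases the quadratic term by $D(P)-D(Q)+1$, and the mean of this around a cycle is $1$. By Lemma~\ref{lem:gain}, every pivot increases $\Phi$ by at least $1$ in conditional expectation.

All divisors that occur are supported on $\Sigma\cup\{Q_1,\ldots,Q_n\}$, a set of at most $2n^2$ points. If $\sum_P|D(P)|=2s>0$, then $\frac12\sum_PD(P)^2\ge s^2/n^2$. By Lemma~\ref{lem:upper} there is an absolute constant $c$ such that
\[
\Phi(D)\le cs(\Lambda+\log s)-s^2/n^2\lesssim n^2\Lambda^2 .
\]
The last step uses $\Lambda\ge\log n$: the middle expression is positive only for $s\lesssim n^2\Lambda$, and there $\log s\lesssim\Lambda$.

Let $\nu$ be the total number of pivots and $D_k$ the divisor after $\min(\nu,k)$ of them. Since $\Phi(0)=0$, we have $\EE\min(\nu,k)\le\EE\,\Phi(D_k)\lesssim n^2\Lambda^2$. Let $k\to\infty$. \qed

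\section{Conditioning of the roots and examples}\label{sec:roots}

\noindent{\sc Proof of Theorem~\ref{thm:roots}.}
Let $w=(x,y,1)$. Both curves are smooth at $w$, so $\adj M_i(w)=u_iv_i^T\ne0$. By Jacobi's formula, the $i$-th row of $J$ is $J_i=(v_i^TB_iu_i,\ v_i^TC_iu_i)$. The vectors $u_1\otimes u_2$ and $v_1\otimes v_2$ are right and left eigenvectors of $\Delta_1-x\Delta_0$, and $(v_1\otimes v_2)^T\Delta_0(u_1\otimes u_2)=\det J$. As in \cite[Theorem 5.2]{GT}, first-order perturbation theory gives
\begin{equation}\label{eq:keig}
\kappa_{\rm eig}=\frac{1+|x|}{|\det J|}\ \prod_{i}\|M_i\|\,\|\adj M_i(w)\| .
\end{equation}

For each of the three norms, $m_p(w)\le6e_p(w)$. Indeed, $e_p(w)$ is the norm of $p$ times $|w|_\infty^n$ or $|w|^n$, and $(1+\sqrt3/n)^n<6$. By (c), homogeneity, and \eqref{eq:euler},
\[
\|M_i\|\,\|\adj M_i(w)\|\lesssim n_i^{13}\Big(\frac{m_{p_i}(w)\,|\nabla p_i(w)|}{|w|}\Big)^{1/2}
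\lesssim n_i^{13}\big(e_{p_i}(w)\,|J_i|\big)^{1/2}.
\]
The columns of $J^{-1}$ have norms $|J_2|/|\det J|$ and $|J_1|/|\det J|$. Therefore
\[
\kappa_{\rm root}\ge\frac{\max\{e_{p_1}(w)|J_2|,\ e_{p_2}(w)|J_1|\}}{|\det J|}
\ge\frac{\big(e_{p_1}(w)|J_1|\;e_{p_2}(w)|J_2|\big)^{1/2}}{|\det J|}.
\]
Comparison with \eqref{eq:keig} completes the proof. The argument for $y$ is the same. \qed

\begin{exm}\label{ex:conic}\rm
Take $p_1=x^2+\sigma y$ and $p_2=y^2+\sigma x$ with $0<\sigma\le1$, as in \cite[Example 5.3]{GT}. At the origin, $|\det J|=\sigma^2$ and $\kappa_{\rm root}$ is of order $\sigma^{-1}$. We have
\[
x^2+\sigma yz=\det\begin{bmatrix}x&\sigma y\\-z&x\end{bmatrix}
=\det\begin{bmatrix}\sqrt\sigma\,y&ix\\ ix&\sqrt\sigma\,z\end{bmatrix},
\]
and similarly for $p_2$. By \eqref{eq:keig}, the first choice gives $\kappa_{\rm eig}$ of order $\sigma^{-2}$, and the second gives order $\sigma^{-1}$.

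The same conic shows that the exponent of the gradient in (c) is optimal. In any $2\times2$ representation we have $\det B=1$, so $\|M\|\ge1$. Also $\sigma=\tr(\adj(A)\,C)\le2\|\adj A\|\,\|\adj C\|$. Thus $\|M\|\,\|\adj M(w)\|\ge\sqrt{\sigma/2}$ at one of the zeros $w=(0,0,1)$ and $w=(0,1,0)$. At both of them $|\nabla p_1(w)|=\sigma$, and $m_{p_1}(w)$ is of order one.
\end{exm}

\begin{rem}\rm
Theorem~\ref{thm:roots} is special to two variables. For $d\ge3$, take $p_1=x_1$ and $p_i=x_1+\sigma x_i+x_i^2$ for $i=2,\ldots,d$. At the origin, $\det J=\sigma^{d-1}$ and $\|J^{-1}\|$ is of order $\sigma^{-1}$. For representations of any size, Jacobi's formula gives $\|M_i\|\,\|\adj M_i\|\ge|\partial p_i/\partial x_1|=1$ at the origin. The $d$-variable version of \eqref{eq:keig} is therefore at least $\sigma^{1-d}$, however the representations are chosen.
\end{rem}

\section{Conclusions}

Every bivariate polynomial has a symmetric representation of minimal size whose conditioning is controlled by a polynomial in the degree. With these representations, passing to operator determinants does not square the condition number of a root. Neither the squaring nor an exponential loss in the degree is therefore forced by minimal size.

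The powers of $n$ in our bounds are large, and we have not tried to optimize them. Algorithm~\ref{alg:pivot} is analyzed in exact arithmetic, and its first step is far more expensive than the construction in \cite{Ples}. We do not claim that it is stable in floating-point arithmetic. It remains open whether representations with properties (a)--(c) can be computed cheaply in working precision.

\begin{thebibliography}{99}

\bibitem{ABMNV} L.~Alvarez-Gaum\'e, J.-B.~Bost, G.~Moore, P.~Nelson, C.~Vafa, Bosonization on higher genus Riemann surfaces, Comm. Math. Phys. 112 (1987) 503--552.

\bibitem{AK} B.~Awerbuch, R.~Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008) 97--114.

\bibitem{BV} J.A.~Ball, V.~Vinnikov, Zero-pole interpolation for matrix meromorphic functions on a compact Riemann surface and a matrix Fay trisecant identity, Amer. J. Math. 121 (1999) 841--888.

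\bibitem{BPR} S.~Basu, R.~Pollack, M.-F.~Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

\bibitem{Beauville} A.~Beauville, Determinantal hypersurfaces, Michigan Math. J. 48 (2000) 39--64.

\bibitem{BDDHP} A.~Boralevi, J.~van Doornmalen, J.~Draisma, M.E.~Hochstenbach, B.~Plestenjak, Uniform determinantal representations, SIAM J. Appl. Algebra Geom. 1 (2017) 415--441.

\bibitem{BP} A.~Buckley, B.~Plestenjak, Simple determinantal representations of up to quintic bivariate polynomials, arXiv:1609.00498 (2016).

\bibitem{Dixon} A.C.~Dixon, Note on the reduction of a ternary quantic to a symmetrical determinant, Proc. Camb. Phil. Soc. 11 (1902) 350--351.

\bibitem{EM} A.~Edelman, H.~Murakami, Polynomial roots from companion matrix eigenvalues, Math. Comp. 64 (1995) 763--776.

\bibitem{Fay} J.D.~Fay, Theta Functions on Riemann Surfaces, Lecture Notes in Math. 352, Springer, Berlin, 1973.

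\bibitem{GT} E.~Graf, A.~Townsend, Numerical instability of algebraic rootfinding methods, arXiv:2408.02805 (2024).

\bibitem{GT2} E.~Graf, A.~Townsend, A contour method for multiparameter eigenvalue problems, arXiv:2609.24943 (2026).

\bibitem{GKVW} A.~Grinshpan, D.S.~Kaliuzhnyi-Verbovetskyi, V.~Vinnikov, H.J.~Woerdeman, Stable and real-zero polynomials in two variables, Multidimens. Syst. Signal Process. 27 (2016) 1--26.

\bibitem{HV} J.W.~Helton, V.~Vinnikov, Linear matrix inequality representation of sets, Comm. Pure Appl. Math. 60 (2007) 654--674.

\bibitem{KV} D.~Kerner, V.~Vinnikov, Determinantal representations of singular hypersurfaces in $\PP^n$, Adv. Math. 231 (2012) 1619--1654.

\bibitem{Nehari} Z.~Nehari, Some inequalities in the theory of functions, Trans. Amer. Math. Soc. 75 (1953) 256--286.

\bibitem{NT} V.~Noferini, A.~Townsend, Numerical instability of resultant methods for multidimensional rootfinding, SIAM J. Numer. Anal. 54 (2016) 719--743.

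\bibitem{PSV} D.~Plaumann, B.~Sturmfels, C.~Vinzant, Computing linear matrix representations of Helton--Vinnikov curves, Oper. Theory Adv. Appl. 222 (2012) 259--277.

\bibitem{Ples} B.~Plestenjak, Minimal determinantal representations of bivariate polynomials, arXiv:1607.03969 (2016).

\bibitem{PH} B.~Plestenjak, M.E.~Hochstenbach, Roots of bivariate polynomial systems via determinantal representations, SIAM J. Sci. Comput. 38 (2016) A765--A788.

\bibitem{Vin89} V.~Vinnikov, Complete description of determinantal representations of smooth irreducible curves, Linear Algebra Appl. 125 (1989) 103--140.

\bibitem{Vin90} V.~Vinnikov, Elementary transformations of determinantal representations of algebraic curves, Linear Algebra Appl. 135 (1990) 1--18.

\end{thebibliography}
\end{document}
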